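# How Many Records Can One Secret Projection Protect in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) schemes that upload sample-wise Jacobian matrices reveal the inputs of the network to the server. The scheme CP-NTK-FL therefore multiplies every input by a $d\times k$ Gaussian matrix that the clients share and the server does not know. Such a key is known to be safe when it is used once, but here it is reused for the whole population. We study how long the key lasts against a computationally unbounded server that knows the labels and the population distribution.

When $k=d^{\gamma}$, the information leaked about each record vanishes for up to $o(d^{1/(2\gamma)})$ records, for every population with normalized sub-Gaussian classes. This exponent is optimal up to an additive absolute constant.

When $k$ is proportional to $d$ and the population is a random mixture of $C$ Gaussian factor models, there is a sharp threshold at $Ck=d$. Below it the key never expires: each record leaks $O(1)$ nats, however many records are sent. Above it, a polynomial-time attack recovers a constant fraction of the key and of each record.

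## 1. Introduction

Neural tangent kernel empowered federated learning (NTK-FL) replaces local gradient steps with an upload of sample-wise Jacobian matrices (Yue et al., 2022). These messages save communication rounds, but they also expose the training inputs. The variant CP-NTK-FL responds with a secret random projection. A key server gives all clients the same Gaussian matrix $P\in\mathbb R^{d\times k}$, and training is run on $z=P^\top x$. The uploads may also be subsampled, sparsified and shuffled. Yue et al. left the privacy analysis of this design open.

The difficulty is key reuse. A single projection reveals only the norm of its input. Many projections reveal the distribution of $P^\top x$ in each class, because labels are sent in the clear. A server that knows the distribution of $x$ can then try to solve for $P$. Shannon (1949) called the amount of ciphertext needed for such an attack the unicity distance. One might expect it to be of order $d$, since $d$ known input-output pairs determine the key.

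We show that the key can last far longer, and we locate where it fails. Our contributions are as follows.

- **General populations.** For $k=d^\gamma$ with $\gamma\le1/2$, one key protects $o(d^{1/(2\gamma)})$ records from any population with normalized sub-Gaussian classes (Theorem 1). For $k=d^{o(1)}$, the lifetime exceeds every polynomial in $d$.
- **A matching limit.** For $\gamma\le1/6$, we construct such a population for which $d^{1/(2\gamma)+30}$ records break the key (Theorem 2). The worst-case lifetime is therefore $d^{\log d/(2\log k)+O(1)}$.
- **Unlimited reuse at constant compression.** For a random Gaussian mixture with $C$ classes, the leakage per record stays bounded forever if the compression ratio $d/k$ exceeds $C$ (Theorem 3). The clients add no noise, and the guarantee degrades only linearly with the number of exposed records.
- **Sharpness.** If $d/k$ is below $C$, the leakage jumps to $\Omega(d)$, and the attack runs in polynomial time (Theorem 4).

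## 2. Related Work

**Reconstruction in Federated Learning.** Gradients can reveal training inputs (Zhu et al., 2019), especially when the server chooses the weights (Fowl et al., 2022). Yue et al. (2023) showed empirically that compressing gradients is a weak defense. Our privacy theorems grant the server the network inputs outright and rely only on the secrecy of $P$.

**Secret Projections.** Liu, Kargupta and Ryan (2006) proposed random projection for private data mining. Rachlin and Baron (2008) and Bianchi et al. (2016) studied its secrecy when the key is used once. Blocki et al. (2012) obtained differential privacy from a secret projection under a spectral condition on the data. Xiao et al. (2024) bounded the leakage of matrix masking combined with mixing and noise.

On the attack side, principal components can break a square orthogonal key (Liu, Giannella and Kargupta, 2006), and overcomplete independent component analysis applies to product distributions (Goyal et al., 2014). Carlini et al. (2021) proved general limits for instance encoding. Our threat model is essentially that of Esfahanizadeh et al. (2023), who attacked linear encoders empirically by matching distributions. We know of no earlier tight bound on the lifetime of a dimension-reducing key.

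**Projections and Alignment.** Most low-dimensional projections of a distribution are nearly Gaussian (Diaconis and Freedman, 1984), and Reeves (2017) quantified this in relative entropy. Summing such a bound over the records corresponds to the case $p=2$ of Theorem 1, which stops at $d^2/k^2$ records. We go further by using the fact that low-order moments saturate: once the server has learned them, further samples of them add little.

Chizewer et al. (2026) align random tensors under a square orthogonal map. Our polynomial-time attack adapts the walk and subgraph counting methods of Hopkins and Steurer (2017) and Mao et al. (2023). Its statistics are close relatives of the tensor cumulants of Kunisky et al. (2024).

## 3. Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Mutual information $I$ and relative entropy $D$ are in nats. The letter $K$ denotes a constant that depends only on the fixed parameters and may change between lines. All statements are for sufficiently large $d$, and "with high probability" means with probability $1-o(1)$.

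### 3.1 Federated Learning Model

The clients hold $N$ records $(x_i,y_i)\in\mathbb R^d\times[C]$. The labels are fixed and may be split among the clients in any way. The key $P$ has IID standard Gaussian entries and is independent of the data. Our $d$ and $k$ are $d_1$ and $d_1'$ in Yue et al. (2022). Let $Z=(z_i,y_i)_{i\le N}$ collect the projected records.

Every CP-NTK-FL message is computed from $Z$, the broadcast weights and independent randomness. A privacy bound for $Z$ therefore covers any architecture, any number of rounds and any choice of weights by the server.

Conversely, the server can obtain the projected records. In a two-layer ReLU network, the Jacobian block of an active neuron is a known multiple of $z_i$. If sparsification is enabled, a server that controls both layers can keep two opposite neurons and zero out the others, so that sparsification removes nothing. Our attacks take $Z$ as input and do not use its order, so shuffling does not affect them.

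### 3.2 Leakage Model

The server knows the population distribution, which we denote by $\Theta$. The leakage per record is
$$\mathcal L=\max_{i\le N} I(x_i;Z\mid\Theta).$$

This quantity controls both threats considered by Yue et al. (2022). By Pinsker's inequality, a test that distinguishes a member $x_i$ from a fresh record of the same class has advantage at most $\sqrt{\mathcal L/2}$. If $x_i$ is Gaussian with covariance $\Sigma$ given $\Theta$, the rate-distortion bound shows that every reconstruction $\hat x$ satisfies
$$\mathbb E\|\Sigma^{-1/2}(x_i-\hat x)\|^2\ge d\,e^{-2\mathcal L/d}\ge d-2\mathcal L. \tag{1}$$
Guessing the class mean has error $d$.

## 4. Analysis for General Populations

We make two assumptions, with fixed constants $\kappa$ and $a_0>0$.

**Assumption 1** (Sub-Gaussian classes). We have $x_i=m_i+s_i$. The $m_i$ are deterministic, have norm at most $d$, and span at most $C$ dimensions. The $s_i$ are independent unit vectors whose law depends only on $y_i$, and
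$$\mathbb E\exp\langle u,s_i\rangle\le\exp\big(\kappa\|u\|^2/(2d)\big)\qquad\text{for all }u\in\mathbb R^d.$$

**Assumption 2** (Finite precision). The projected record is $z_i=P^\top x_i+\tau\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors and $\tau=d^{-a_0}$.

The vectors $m_i$, for example the class means, are part of $\Theta$. The vectors $s_i$ carry the individual detail to be protected. The perturbation in Assumption 2 may be polynomially small, and it would not prevent membership inference if $P$ were public.

**Theorem 1.** *Under Assumptions 1 and 2, fix an integer $p\ge2$ and let $k\le\sqrt d$. For all $N$ and $C$,*
$$\mathcal L\le\frac Kd\left[C\,k^{p-1}\log(Nd)+N\Big(\frac{k}{\sqrt d}\Big)^{p}\right], \tag{2}$$
*where $K$ depends only on $p,\kappa,a_0$. In particular, if $C$ and $\gamma\in(0,1/2]$ are fixed and $k\le d^\gamma$, then $\mathcal L\to0$ whenever $N=o(d^{1/(2\gamma)})$.*

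The proof is in Appendix A. The next theorem, proved in Appendix B, shows that the coefficient $1/2$ in the exponent cannot be improved.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Fix $\gamma\in(0,1/6]$ and let $k=\lfloor d^\gamma\rfloor$. Some population satisfying Assumption 1, with $C=1$ and $m_i=0$, has*
$$\mathcal L\ge k/(20\kappa)\qquad\text{for all }N\ge d^{1/(2\gamma)+30}$$
*under Assumption 2. With high probability, the server recovers at least half of the rows of $P$, up to a common sign, with relative Frobenius error $o(1)$.*

**Remark 1** (Accuracy). Vanishing leakage does not prevent learning. If the $m_i$ are a fixed number of class means at constant distance from each other, assigning $z$ to the nearest projected mean has error $e^{-\Omega(k)}$.

## 5. Analysis for Gaussian Mixtures

CP-NTK-FL was evaluated at small compression ratios, where Theorem 1 does not apply. For this regime we use a mixture of factor models, with $C$ and $\delta\in(0,1)$ fixed. The projections $z_i=P^\top x_i$ are now exact.

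**Assumption 3** (Random mixture). The means $\mu_c\in\mathbb R^d$ and loadings $G_c\in\mathbb R^{d\times r}$, $c\in[C]$, have IID standard Gaussian entries. A record of class $c$ is
$$x=\mu_c+r^{-1/2}G_c\,\xi+\sigma g,$$
where $\xi$ and $g$ are fresh standard Gaussian vectors, $r\ge\delta d$, and $\delta\le\sigma\le1/\delta$. The server knows $\Theta=(\mu_c,\Sigma_c)_{c\le C}$, where $\Sigma_c=G_cG_c^\top/r+\sigma^2I$.

### 5.1 Unlimited Key Reuse

**Theorem 3.** *Under Assumption 3, let $Ck\le(1-\delta)d$. There is $K=K(C,\delta)$ such that $\mathcal L\le K$ for every $N$. More generally, if the server also knows the records in a set $S$ with $|S|\le d/K$, then for $i\notin S$,*
$$I(x_i;Z\mid\Theta,x_S)\le K(|S|+1).$$

By (1), the reconstruction error is at least $d-O(1)$. With a public key it would be $d-k$, and the leakage would be infinite. Shuffling turns bounded leakage into membership privacy.

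**Corollary 1.** *In the setting of Theorem 3, suppose that the records are shuffled. Every membership test for a class with $n\ge2$ records has advantage at most $K/\log n$.*

Both statements are proved in Appendix C.

### 5.2 Attack Above the Threshold

Let $Q=P(P^\top P)^{-1/2}$ be the orthonormalized key, and put $Y_c=Q^\top G_c$. For a homogeneous polynomial $f$ of a standard Gaussian array $G$, its Wick ordering is ${:}f{:}(G)=\mathbb E_{G'}f(G+\mathrm iG')$, where $G'$ is an independent copy. The attack has three steps.

**First**, the server estimates the projected class means and covariances. From them it extracts $P^\top P$, and hence $Q^\top\mu_1$ and $Y_cY_c^\top$.

**Second**, it sets $\ell=\lceil2\log d/\log(1+\delta)\rceil$ and computes, for each word $w\in[C]^\ell$,
$$u_w={:}\,G_{w_\ell}G_{w_\ell}^\top\cdots G_{w_1}G_{w_1}^\top\mu_1\,{:},\qquad v_w={:}\,Y_{w_\ell}Y_{w_\ell}^\top\cdots Y_{w_1}Y_{w_1}^\top Q^\top\mu_1\,{:}.$$
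By rotation invariance of $G'$, these vectors depend on $G_c$ and $Y_c$ only through $G_cG_c^\top$ and $Y_cY_c^\top$.

**Third**, it forms
$$\widetilde Q=(Crk)^{-\ell}\sum_wu_wv_w^\top,\qquad \beta=\frac{1-d/(Ck)}{1+d/(Cr)}, \tag{3}$$
and obtains $\widehat Q$ by clipping the singular values of $\beta\widetilde Q$ at one.

**Theorem 4.** *Under Assumption 3, let $C\ge3$, $4r\le k\le d$ and $Ck\ge(1+\delta)d$. Given $d^K$ records from each class, the attack runs in polynomial time and achieves*
$$\mathbb E\|\widehat Q-Q\|_F^2\le(1-\beta+o(1))\,\|Q\|_F^2.$$
*It reconstructs any given record with error at most $(1-1/K)d$ in the sense of (1). Hence $\mathcal L=\Omega(d)$.*

The proof is in Appendix D.

**Remark 2** (Location of the threshold). Counting equations gives the wrong answer. The projected means and covariances comprise $Ck(k+3)/2$ numbers, which is fewer than the $dk$ entries of the key until $Ck\approx2d$. Privacy already fails at $Ck=d$.

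**Remark 3** (Published parameters). The experiments of Yue et al. (2022) include $d=784$, $C=10$ and $k\in\{100,200\}$. These give $Ck/d\approx1.28$ and $2.55$, both above the threshold. The comparison is only indicative, since the theorem is asymptotic and images do not satisfy Assumption 3.

## 6. Conclusion and Future Work

We have analyzed the secret projection on which the confidentiality of CP-NTK-FL rests. For sub-Gaussian populations, its worst-case lifetime is $d^{\log d/(2\log k)+O(1)}$ records. For random Gaussian mixtures, the key lasts forever when the compression ratio exceeds the number of classes, and it can be attacked efficiently when the ratio is smaller.

These guarantees average over the data, so they are not differential privacy. The attack in Theorem 2 uses exhaustive search, and we have not optimized its additive constant. It remains open to find the exact exponent for each $\gamma$, and the smallest sample size for Theorem 4.

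## Appendix A. Proof of Theorem 1

We use two lemmas. The first converts information about the key into information about a record. It is an entropic Brascamp–Lieb inequality, proved by the method of Lehec (2013).

**Lemma 1.** *Let $s$ be a random unit vector, independent of $(P,W)$, with $\mathbb Ess^\top\preceq\lambda I$. Then $I(s;P^\top s\mid W)\le\lambda I(P;W)$.*

*Proof.* Let $B_t$ be a standard Brownian motion. By Föllmer's formula (Lehec, 2013), the relative entropy of a law to the standard Gaussian is the minimum of $\frac12\mathbb E\int_0^1\|u_t\|^2dt$ over adapted drifts for which $B_1+\int_0^1u_t\,dt$ has that law.

Fix $W$ and take the optimal matrix-valued drift for the law of $P$ given $W$. For a fixed unit vector $s$, the process $B_t^\top s$ is a standard Brownian motion. Hence
$$D\big(\mathrm{Law}(P^\top s\mid W)\,\big\|\,\mathcal N(0,I_k)\big)\le\tfrac12\mathbb E\int_0^1\|u_t^\top s\|^2dt.$$
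After averaging over $s$ and $W$, the left side is at least $I(s;P^\top s\mid W)$, and the right side is at most $\lambda I(P;W)$. ∎

**Lemma 2.** *Let $s_1,\dots,s_n$, with $n\le N$, come from one class. Put $b_i=P^\top s_i+\tau\zeta_i/\sqrt2$ and $\varepsilon=k/\sqrt d\le1$. Then*
$$I(P;b_1,\dots,b_n)\le K\big(k^{p-1}\log(Nd)+n\varepsilon^p\big).$$

*Proof.* Let $\rho=(1+\tau^2/2)^{-1/2}$, and let $h$ be the density of $\rho b_i$ given $P$, relative to $\mathcal N(0,I_k)$. Integrals and norms below refer to this Gaussian measure.

In the orthonormal Hermite basis, $h$ has coefficients $\rho^{|\alpha|}\mathbb E_sH_\alpha(P^\top s)$. Put $t=\langle s,s'\rangle$ for independent copies $s,s'$. Since
$$\mathbb E_P[H_\alpha(P^\top s)H_\alpha(P^\top s')]=t^{|\alpha|},$$
the part of $h$ of degree at least $j$ satisfies
$$\mathbb E\|h^{\ge j}\|^2=\sum_{m\ge j}\binom{k+m-1}{m}\rho^{2m}\,\mathbb Et^m\le\binom{k+j-1}{j}\,\mathbb E\frac{|t|^j}{(1-\rho^2|t|)^{k+j}}.$$
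The inequality is Taylor's remainder bound for $(1-y)^{-k}$.

The variable $t$ is sub-Gaussian with variance proxy $\kappa/d$. Let $j\le p$. The event $|t|\le1/2$ contributes at most $\mathbb E[|t|^je^{2(k+j)|t|}]\le Kd^{-j/2}$ to the last expectation. Its complement contributes at most $2e^{-d/(8\kappa)}(3/\tau^2)^{k+j}\le d^{-j}$. Therefore
$$\mathbb E\|h^{\ge j}\|^2\le K\varepsilon^j,\qquad 1\le j\le p. \tag{4}$$

The function $h^{<p}(z)-1$ is a polynomial of degree less than $2p$ in the Gaussian pair $(P,z)$. By (4), its second moment is at most $K\varepsilon$. Gaussian hypercontractivity bounds its moment of order $2p$ by $K\varepsilon^p$. As $(\frac12-y)_+\le2^p|y-1|^p$, we obtain
$$\mathbb E\|(\tfrac12-h^{<p})_+\|^2\le K\varepsilon^p. \tag{5}$$

We finish with a covering argument in the style of Yang and Barron (1999). The polynomial $h^{<p}$ has $M\le Kk^{p-1}$ nonconstant coefficients, each with second moment at most one. Round them to multiples of $N^{-1/2}$ to get a polynomial $f$. It has entropy $H(f)\le KM\log(Nd)$, and $\|f-h^{<p}\|^2\le M/N$.

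Let $f_+=\max(f,1/2)$ and $q=f_+/\int f_+$. Applying $\log y\le y-1$ twice gives
$$D(h\|q)\le\int\frac{(h-f_+)^2}{f_+}\le2\|h-f_+\|^2.$$
By (4) and (5), $\mathbb ED(h\|q)\le K(\varepsilon^p+M/N)$. The lemma now follows from
$$I(P;b_1,\dots,b_n)\le H(f)+I(P;b_1,\dots,b_n\mid f)\le H(f)+n\,\mathbb ED(h\|q).\qquad∎$$

*Proof of Theorem 1.* Split the perturbation into two independent halves, so that $z_i=a_i+b_i$ with
$$a_i=P^\top m_i+\tau\zeta_i'/\sqrt2,\qquad b_i=P^\top s_i+\tau\zeta_i''/\sqrt2.$$
Consider record 1, and let $W=(a_1,\dots,a_N,b_2,\dots,b_N)$. Assumption 1 gives $\mathbb Es_1s_1^\top\preceq(\kappa/d)I$. By data processing and Lemma 1,
$$I(x_1;Z)\le I(s_1;P^\top s_1\mid W)\le(\kappa/d)\,I(P;W).$$

The entries of $W$ are independent given $P$. Thus $I(P;W)$ is at most $I(P;a_1,\dots,a_N)$ plus one term from Lemma 2 for each class. The $a_i$ form a Gaussian channel of rank at most $Ck$, so they contribute at most $KCk\log(Nd)$. This proves (2).

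For the last claim, take $p=\lceil1/\gamma\rceil$. Then $\gamma(p-1)<1$ and $1+p(1/2-\gamma)\ge1/(2\gamma)$, so both terms vanish. ∎

## Appendix B. Proof of Theorem 2

We give a homogeneous polynomial on $\mathbb R^k$ the Frobenius norm of its symmetric coefficient tensor. For degrees $m$ and $n$, Beauzamy et al. (1990) proved that
$$\tbinom{m+n}{m}^{-1/2}\|f\|\|g\|\le\|fg\|\le\|f\|\|g\|. \tag{6}$$

**The population.** Put $q=\lceil1/(2\gamma)\rceil+1$, $b=qk^5$ and $\ell=\lfloor d/(4b)\rfloor$. Then $k^q\le d^{5/6}$, and the space of forms of degree $2q$ has dimension $n_q\ge dk^2/K$.

Divide the coordinates into $2b$ blocks $(a,+)$ and $(a,-)$ of size $\ell$, where $a\in[b]$, and a remaining set $J$. Note that $|J|\ge d/2$. Divide $[b]$ into $q$ groups of size $k^5$. Let $\mathcal S$ be the family of sets with exactly one element in each group.

For signs $\omega\in\{\pm1\}^d$ and $\theta\in\{\pm1\}^b$, define a unit vector $s$ by
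$$\sqrt d\,s_j=\omega_j\quad(j\in J),\qquad \sqrt d\,s_j=\omega_j\sqrt{1\pm\theta_a}\quad(j\text{ in block }(a,\pm)).$$
Draw IID standard Gaussians $g_{jS}$ for $j\in J$ and $S\in\mathcal S$. With high probability, $\sum|g_{jS}|\le d^6$. On this event, give $(\omega,\theta)$ the density
$$1+d^{-6}\sum_{j,S}g_{jS}\,\omega_j\prod_{a\in S}\theta_a$$
relative to the uniform law. The density is at most 2 and $\mathbb Es=0$, so Assumption 1 holds with an absolute $\kappa$. We show that the attack succeeds with high probability over $g$, $P$ and the data. A suitable $g$ can then be fixed.

**The first odd moment.** Let $U$ be the submatrix of $P$ with rows $u_j$, $j\in J$, and let $P_{a\pm}$ be the rows in block $(a,\pm)$. For $w\in\mathbb R^k$, define
$$B_a(w)=\frac{\|P_{a+}w\|^2-\|P_{a-}w\|^2}{\sqrt\ell},\qquad B_S=\prod_{a\in S}B_a,\qquad F_P(w)=\sum_{j,S}g_{jS}\langle u_j,w\rangle B_S(w).$$

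Consider a monomial in $s$ that correlates with $\omega_j\prod_{a\in S}\theta_a$ under the uniform law. It contains $s_j$ to an odd power, and for each $a\in S$ it contains a square from block $(a,+)$ or $(a,-)$. So all odd moments of order below $2q+1$ vanish, and
$$\mathbb E\big[\langle w,z\rangle^{2q+1}\mid P\big]=\frac{(2q+1)!}{2^q}\,d^{-6-q-1/2}\,\ell^{q/2}\,F_P(w).$$
The symmetric perturbation $\tau\zeta$ does not change this identity, because the lower odd moments vanish.

The prefactor is at least $d^{-q/2-9}$. The empirical moment tensor of $z_2,\dots,z_N$ has mean squared error at most $Kk^{2q+1}/N\le d^2/N$. Since $N\ge d^{q+27}$, the server obtains $\widehat F$ with $\|\widehat F-F_P\|\le d^{-3}$, with high probability.

**The moment determines $U$.** The forms $B_a$ are IID, with $\mathbb E\,B_a\otimes B_a=4I$ and $\mathbb E\|B_a\|^4\le Kk^4$. By Chebyshev's inequality, with high probability $\sum_aB_a\otimes B_a\succeq I$ within every group. Tensoring over the groups and restricting to symmetric tensors gives
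$$\sum_{S\in\mathcal S}B_S\otimes B_S\succeq I\quad\text{on forms of degree }2q. \tag{7}$$
Fix a key that satisfies (7), $\|P\|_F\le d$ and $\|U\|_F^2-\|U\|^2\ge d$. These conditions hold with high probability.

Consider candidate keys $P'$ with $\|P'\|_F\le d$ and $\|U'\|_F\ge1$. Write $U'=\lambda U+V$ with $\langle U,V\rangle=0$. Call $P'$ *bad* if $\|V\|_F^2\ge\|U'\|_F^2/d$. Define the quadratic forms
$$\Delta_{ij}(w)=\langle u_i,w\rangle\langle u_j',w\rangle-\langle u_j,w\rangle\langle u_i',w\rangle.$$
They do not change when $U'$ is replaced by $V$. Expanding the squares shows that, for bad $P'$,
$$\sum_{i,j}\|\Delta_{ij}\|^2\ge\|U\|_F^2\|V\|_F^2-\|U^\top V\|_F^2\ge1.$$
Choose $i,j$ with $\|\Delta_{ij}\|\ge1/d$.

Define linear maps $E_j$ on $\mathbb R^{\mathcal S}$ by $E_jc=\sum_Sc_S\big(\langle u_j,w\rangle B_S-\langle u_j',w\rangle B_S'\big)$. The candidate's forms $B'_S$ cancel in the identity
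$$\langle u_j',w\rangle E_ic-\langle u_i',w\rangle E_jc=\Delta_{ij}\sum_Sc_SB_S.$$
By (6) and (7), the map on the right has $n_q$ singular values of size at least $1/(Kd)$. Each multiplication on the left has norm at most $d$. By Weyl's inequality, $E_i$ or $E_j$ has at least $n_q/2$ singular values of size at least $1/(Kd^2)$.

Now $F_P-F_{P'}=\sum_{l\in J}E_l(g_{lS})_S$ is a sum of independent centered Gaussian vectors. Hence
$$\Pr_g\big(\|F_P-F_{P'}\|\le d^{-2}\big)\le\Pr\big(\chi^2_{\lceil n_q/2\rceil}\le K\big)\le e^{-n_q/2}. \tag{8}$$

Take a fixed net of the candidates with mesh $d^{-K}$, fine enough that some net point has $\|F_{P'}-F_P\|\le d^{-3}$ whenever $\sum|g_{jS}|\le d^6$. The logarithm of its size is $O(dk\log d)=o(n_q)$. The server selects the net point minimizing $\|F_{P'}-\widehat F\|$, which then satisfies $\|F_{P'}-F_P\|\le3d^{-3}$. By (8) and a union bound, with high probability this point is not bad.

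Rescale its $U'$ to Frobenius norm $\sqrt{|J|k}$, and call the result $\widehat U$. With high probability, $\|\widehat U\mp U\|_F=O(\sqrt k)$ for one of the two signs.

**The leakage.** Pad $U$ and $\widehat U$ with zero rows outside $J$. The vector $s_1$ is independent of $(P,\widehat U)$. Given $s_1$, the product $\langle z_1,U^\top s_1\rangle$ is a sum of $k$ IID terms with mean $|J|/d\ge1/2$ and bounded variance. Thus, with high probability,
$$|\langle\widehat Uz_1,s_1\rangle|\ge(\tfrac12-o(1))k,\qquad\|\widehat Uz_1\|^2\le(1+o(1))dk.$$
Let $\hat u=\widehat Uz_1/\|\widehat Uz_1\|$, which is a function of $Z$. For each fixed unit vector $u$, Assumption 1 implies $\mathbb E\exp(d\langle u,s\rangle^2/(4\kappa))\le\sqrt2$. The Donsker–Varadhan inequality gives
$$I(s_1;Z)\ge\frac d{4\kappa}\mathbb E\langle\hat u,s_1\rangle^2-\log\sqrt2\ge\frac{k}{20\kappa}.\qquad∎$$

## Appendix C. Proof of Theorem 3

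Let $T:L^2(\mathcal B)\to L^2(\mathcal A)$ be conditional expectation between two random variables. If $T$ is Hilbert–Schmidt, its kernel is the density of their joint law relative to the product law. Jensen's inequality then gives
$$I(\mathcal A;\mathcal B)\le\log\|T\|_{\rm HS}^2. \tag{9}$$

Write $S_\lambda$ for the Schur functor of a partition $\lambda$, $s_\lambda$ for its character, and $2\nu$ for the partition $\nu$ with doubled rows. We use four standard facts (Macdonald, 1995, Chapters I and VII).

- **(F1)** $\mathrm{Sym}^n(V\otimes E)=\bigoplus_{|\lambda|=n}S_\lambda(V)\otimes S_\lambda(E)$.
- **(F2)** The $O(r)$-invariants of $S_\lambda(\mathbb R^r)$ have dimension at most one, and they vanish unless all rows of $\lambda$ are even.
- **(F3)** $s_\lambda(1^m)=\prod_{(i,j)\in\lambda}(m+j-i)/\mathrm{hook}(i,j)$.
- **(F4)** If $M$ is the $k\times k$ corner of a Haar matrix in $O(d)$, then $\mathbb Es_\lambda(M)=0$ unless $\lambda=2\nu$, and
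$$\mathbb Es_{2\nu}(M)=\prod_{(i,j)\in\nu}\frac{k+2j-i-1}{d+2j-i-1}.$$

**Lemma 3.** *Let $A_c\in\mathbb R^{d\times r_c}$, $c\in[C]$, and $U\in\mathbb R^{d\times t}$ be independent standard Gaussian matrices. Let $Q$ be an independent uniformly random $d\times k$ isometry. Put*
$$\mathcal A=\big((A_cA_c^\top)_c,\,U\big),\qquad\mathcal B=\big((Q^\top A_cA_c^\top Q)_c,\,Q^\top U\big).$$
*If $Ck\le(1-\delta)d$ and $1\le t\le d/K$, then $I(\mathcal A;\mathcal B)\le Kt^2$.*

*Proof.* **First**, we compute the norm in (9). Let $A=[A_1,\dots,A_C,U]\in\mathbb R^d\otimes E$, and let $H=\prod_cO(r_c)$ act on $E$. The space $L^2(\mathcal B)$ consists of the $H$-invariant functions of the standard Gaussian array $Q^\top A$. For such a function,
$$\|Tf\|^2=\mathbb E[f(Q^\top A)f(Q'^\top A)],$$
where $Q'$ is an independent copy of $Q$.

Given $Q$ and $Q'$, the two arrays have cross-covariance $M\otimes I$, where $M=Q^\top Q'$. On the $n$th Hermite chaos, this correlation acts as $\mathrm{Sym}^n(M\otimes I)$. Summing over an orthonormal basis and applying (F1) and (F4) gives
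$$\|T\|_{\rm HS}^2=\sum_\nu h_{2\nu}\prod_{(i,j)\in\nu}\frac{k+2j-i-1}{d+2j-i-1},\qquad h_\lambda=\dim S_\lambda(E)^H, \tag{10}$$
where $\nu$ has at most $k$ rows.

**Second**, we bound the multiplicities. For a tuple $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^C)$ of partitions, let $c^\eta_{\boldsymbol\alpha}$ be the Littlewood–Richardson coefficient. These coefficients govern both restriction and multiplication, so
$$s_\eta(1^{Ck})=\sum_{\boldsymbol\alpha}c^\eta_{\boldsymbol\alpha}\prod_cs_{\alpha^c}(1^k)\ge s_\eta(1^k)\sum_{\boldsymbol\alpha}(c^\eta_{\boldsymbol\alpha})^2.$$
Pak et al. (2019) use a symmetric-group analogue of this step. For $\eta\subseteq2\nu$, fact (F3) now gives
$$\sum_{\boldsymbol\alpha}(c^\eta_{\boldsymbol\alpha})^2\le\prod_{(i,j)\in2\nu}\frac{Ck+j-i}{k+j-i}\le\prod_{(i,j)\in\nu}\Big(\frac{Ck+2j-i-1}{k+2j-i-1}\Big)^2. \tag{11}$$
Here we used that the factors are at least one and decrease along each row.

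By restriction and (F2),
$$h_{2\nu}\le\sum_\eta s_{2\nu/\eta}(1^t)\sum_{\boldsymbol\alpha}c^\eta_{2\boldsymbol\alpha}.$$
Let $n(\nu)$ count the partitions contained in $\nu$. The inner sum has at most $n(\nu)^C$ nonzero terms. Put $m_t(\lambda)=\sum_\eta s_{\lambda/\eta}(1^t)$. This counts the chains of $t$ successive horizontal strips removed from $\lambda$.

Apply Cauchy–Schwarz and (11) in (10). The factors $k+2j-i-1$ cancel. Since $(Ck+y)/(d+y)$ increases with $y$, we obtain
$$\|T\|_{\rm HS}^2\le\sum_\nu n(\nu)^{C/2}\,m_t(2\nu)\prod_i\varrho(\nu_i),\qquad\varrho(m)=\prod_{j=0}^{m-1}\frac{Ck+2j}{d+2j}. \tag{12}$$

**Third**, we sum the series. Call a row *long* if its length $m$ exceeds $d$. Deleting the long rows of $\nu$ divides $n(\nu)$ by at most $m+1$ per row, and divides $m_t(2\nu)$ by at most $\binom{2m+t}{t}$ per row. Moreover,
$$\varrho(m)\le(1+2m/d)^{-\delta d/2},\qquad\tbinom{2m+t}{t}\le(ed/t)^t(1+2m/d)^t.$$
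For $t\le d/K$ with $K$ large, it follows that
$$\sum_{m>d}(m+1)^{C/2}\tbinom{2m+t}{t}\varrho(m)\le d^{C/2+1}(ed/t)^t\,3^{-\delta d/4}\le\tfrac12.$$
Summing over the number of long rows, they multiply (12) by at most 2.

For $m\le d$, we have $\varrho(m)\le y^{4m}$, where $y=(1-\delta/3)^{1/4}$. Also $n(\nu)\le e^{K\sqrt{|\nu|}}$, so $n(\nu)^{C/2}y^{2|\nu|}\le K$. Hence
$$\|T\|_{\rm HS}^2\le K\sum_\lambda y^{|\lambda|}m_t(\lambda)=K\prod_{j\ge1}(1-y^j)^{-t-1}(1-y^{2j})^{-\binom t2}\le e^{Kt^2}.$$

To verify the equality, let $\Psi(x)=\prod_i(1-x_i)^{-1}\prod_{i<j}(1-x_ix_j)^{-1}$. The skew Littlewood identity states that $\sum_\lambda s_{\lambda/\eta}=\Psi\sum_\alpha s_{\eta/\alpha}$ (Macdonald, 1995, I.5, Example 27). Thus $F(x)=\sum_{\lambda,\eta}y^{|\eta|}s_{\lambda/\eta}(x)$ satisfies $F(x)=\Psi(x)F(yx)$. Iterate this relation, use $F(0)=\prod_j(1-y^j)^{-1}$, and set $x=(y,\dots,y)$. ∎

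*Proof of Theorem 3.* Enlarge $Z$ to include the exact projected parameters $\Theta_P=(P^\top\mu_c,P^\top\Sigma_cP)_c$. Let $X$ consist of any $s\le d/K$ records, and let $\Xi$ collect their latent vectors. We show that $I(X;Z\mid\Theta)\le Ks^2$, starting from
$$I(X;Z\mid\Theta)\le I(\Xi;Z)+I(\Theta,X;Z\mid\Xi). \tag{13}$$

For the second term, fix $\Xi$. If $s_c$ of the records belong to class $c$, rotate the latent space of that class so that their latent vectors lie in the first $s_c$ coordinates. Let $U$ contain the means, the noise vectors of the $s$ records, and the first $s_c$ columns of each rotated $G_c$. Let $A_c$ contain the remaining columns. Then $t=C+2s$, and $(\Theta,X)$ is a function of $\mathcal A$.

Write $P=QR$, with $Q$ uniform and $R$ independent of $Q$. Then $Z$ can be generated from $\mathcal B$, $R$ and fresh randomness. Lemma 3 bounds the second term of (13) by $Ks^2$.

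The first term is at most $I(\Xi;X\mid\Theta)$. Given $\Theta$, write $G_c=\bar G_cO_c$, with $\bar G_c$ known and $O_c$ Haar in $O(r)$. Put $\vartheta_c=\sigma\sqrt r/\|G_c\|$. The records of class $c$ can be generated from $O_c\Xi_c+\vartheta_cW_c$, with $W_c$ standard Gaussian: multiply by $r^{-1/2}\bar G_c$, then add $\mu_c$ and independent Gaussian noise.

The conditional expectation operator of this channel projects onto the $O(r)$-invariants and multiplies the chaos of degree $2j$ by $(1+\vartheta_c^2)^{-j}$. The invariant polynomials are generated by at most $s^2$ inner products. So its squared Hilbert–Schmidt norm is at most
$$\big(1-(1+\vartheta_c^2)^{-2}\big)^{-s^2}\le(1+\vartheta_c^{-2})^{s^2}.$$
Since $\mathbb E\vartheta_c^{-2}\le K$, inequality (9) bounds the first term by $Ks^2$.

Finally, let $|S|=s$. Add $s$ fresh records of the class of $x_i$, which can only help the server. Together with $x_i$, they are exchangeable and independent given $(\Theta,x_S)$. Superadditivity and the bound above, applied to all $2s+1$ records, give
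$$(s+1)\,I(x_i;Z\mid\Theta,x_S)\le K(2s+1)^2.\qquad∎$$

*Proof of Corollary 1.* Give the server $\Theta_P$. Let $\Lambda(z)$ be the density of the target's projection given $(x,\Theta,\Theta_P)$, relative to its projected class law. The preceding proof shows that $\mathbb E\Lambda\log\Lambda\le K$, where expectations are under non-membership.

After shuffling, the likelihood ratio of membership to non-membership is $n^{-1}\sum_j\Lambda(z_j)$. Its terms are conditionally IID with mean one. Truncate them at $\sqrt n$. The average of the truncated terms has conditional variance at most $n^{-1/2}$, and the remainder has mean at most $K/\log n$. The total variation distance is therefore at most $K/\log n$. ∎

## Appendix D. Proof of Theorem 4

Fix $Q$ and put $\Pi=QQ^\top$. We use Wick's inner-product and product formulas (Janson, 1997, Chapter 3).

A *network* has nodes, two roots and wires. A node is either a copy of $\mu_1$, with one leg, or a copy of some $G_c$, with a row leg and a column leg. We call $c$ its *color*. The wires form a perfect matching of the legs and roots. Column legs are joined to each other by wires carrying $I_r$, and the other wires carry $I_d$ or $\Pi$. Summing over indices gives a $d\times d$ matrix. The *weight* of a network is the product of the ranks of its wires.

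**Lemma 4.** *Let $\mathcal N_1,\dots,\mathcal N_m$ be distinct colorings of a network with $n$ wires and weight $\omega$. Suppose it has $a$ root-fixing automorphisms when colors and wire matrices are ignored. Then*
$$\mathbb E\Big\|\sum_j{:}\mathcal N_j{:}\Big\|_F^2\le m\,a\,\omega\,e^{n^2/r}.$$

*Proof.* The expected inner product of ${:}\mathcal N_j{:}$ and ${:}\mathcal N_{j'}{:}$ is a sum over color-preserving bijections of their nodes. Each bijection superimposes a second perfect matching on the legs and roots of $\mathcal N_j$, and the two matchings form loops.

A loop with $2t$ wires contributes its smallest rank. This is at most $r^{1-t}$ times the product of the square roots of its ranks. So each term is at most $\omega r^{\#\text{loops}-n}$.

For fixed $j$, each second matching arises from at most $a$ bijections, and the bijection determines $j'$. The sum of $r^{\#\text{loops}}$ over all perfect matchings is $r(r+2)\cdots(r+2n-2)\le r^ne^{n^2/r}$. ∎

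**Lemma 5.** *The statistic (3) satisfies $\mathbb E\|\beta\widetilde Q-Q\|_F^2\le(1-\beta+o(1))k$.*

*Proof.* We compare $\widetilde QQ^\top$ with $\Pi$. The vectors $u_w$ and $Qv_w$ are Wick-ordered paths from $\mu_1$ through $2\ell$ matrix nodes to a root. Call them the left and right paths. The row wires carry $I_d$ on the left and $\Pi$ on the right. There are $L=8\ell+4$ legs and roots in all, and $L^2/r\to0$.

The product formula gives $\widetilde QQ^\top=\sum_\pi R_\pi$, where $\pi$ ranges over partial matchings of left nodes with right nodes of the same kind. To obtain $R_\pi$, delete the matched nodes and join their corresponding legs. Then Wick-order the remaining network, sum over the words for which matched colors agree, and multiply by $(Crk)^{-\ell}$.

The joined wires form chains. A closed chain contributes its rank as a scalar, and an open chain becomes one wire. Call a joint a *defect* unless it lies on a closed chain of exactly two wires.

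Two-wire closed chains link the matched pairs into clusters. Each cluster occupies an interval of the left path, and every wire leaving that interval produces a defect. Hence the defects determine $\pi$, and at most $L^{2j}$ matchings have $j$ defects. Put $\theta=d/(Ck)\le1/(1+\delta)$.

**No defects.** Here $\pi$ is empty. Lemma 4 gives $\mathbb E\|R_\pi\|_F^2\le2dk\,\theta^\ell\le2$.

**One defect.** There is one cluster, and it contains $\mu_1$. So $\pi$ matches equal initial segments of the two paths. Let $M_i$ be the term that leaves $i$ matrix nodes on each side. Then $M_0=\Pi$, and the $M_i$ lie in distinct chaoses. The data for Lemma 4 are as follows.

| $i$ | scalar factor | colorings | weight |
|---|---|---|---|
| $2t$ | $(Crk)^{-t}$ | $C^t$ | $k\,(r^2dk)^t$ |
| $2t+1$ | $k\,(Crk)^{-t-1}$ | $C^{t+1}$ | $r^{2t+1}(dk)^{t+1}$ |

These networks are single paths between the roots and have no nontrivial automorphisms. Up to a uniform factor $1+o(1)$, their second moments are at most $k\theta^t$ and $k\theta^td/(Cr)$, respectively. Thus
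$$\sum_i\mathbb E\|M_i\|_F^2\le(1+o(1))\,k/\beta. \tag{14}$$

**$j\ge2$ defects.** We bound the square root of the second moment. Assign $\sqrt k$ to each original row wire and $\sqrt r$ to each column wire. The product is $k(kr)^\ell$. Relative to this product, the scalars and the square root of the weight change as follows.

- An open chain with $t$ joints contributes at most $r^{-t/2}$.
- A closed chain with $t$ joints contributes at most $r^{1-t/2}$. This is 1 for $t=2$ and at most $r^{-t/4}$ for $t\ge4$.
- An untouched left row wire contributes $\sqrt{d/k}\le\sqrt C$.

Closed chains have an even number of joints, so for $j\le3$ all defects lie on open chains. In every case, the chains contribute at most $r^{-\max(1,j/4)}$.

The matching forces some letters of $w$ to be equal, which divides the $\ell$ positions into classes. Call a class *open* if one of its nodes is unmatched, and let $n_o$ be the number of positions in open classes. An open class multiplies the number of colorings by $C$. Any other class gives a scalar $C$. There are at most $n_o+1$ untouched left row wires. Together, the colors and these wires contribute at most
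$$C^{\ell-n_o}\,C^{n_o/2}\,C^{(n_o+1)/2}=C^{\ell+1/2}.$$

Every component of the resulting network contains a root or a defect. An automorphism is determined by the image of one leg in each component, so there are at most $L^j$ automorphisms. By Lemma 4 and the triangle inequality, all terms with $j\ge2$ have total $L^2$ norm at most
$$\sum_{j\ge2}L^{2j}\sqrt{2CL^j}\;k\,r^{-\max(1,j/4)}=O(L^{10})=o(\sqrt k).$$

Only the $M_i$ remain. By orthogonality and (14), the error is at most
$$(1-\beta)^2k+\beta^2(1/\beta-1)k+o(k)=(1-\beta+o(1))k.\qquad∎$$

*Proof of Theorem 4.* **Recovering the inputs of (3).** Put $F_c=P^\top G_c/\sqrt r$. The projected covariances are $S_c=\sigma^2P^\top P+F_cF_c^\top$. Since $3r<k$, the matrix $[F_1,F_2,F_3]$ has full column rank.

Let $\Pi_0$ project onto $\ker(S_2-S_3)=\mathrm{range}(F_2,F_3)^\perp$, and put $\Delta=S_1-S_2$. Then $\Delta\Pi_0=F_1F_1^\top\Pi_0$, and $\Pi_0F_1$ has full column rank. Therefore
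$$F_1F_1^\top=\Delta\Pi_0(\Pi_0\Delta\Pi_0)^+\Pi_0\Delta.$$
This gives $P^\top P$, and then $Y_cY_c^\top$ and $Q^\top\mu_c$.

**Polynomial cost.** With high probability, $\|P\|$, $\|G_c\|$ and $\|\mu_c\|$ are at most $K\sqrt d$, while $\sigma_{\min}(P)\ge d^{-2}$ and $\sigma_{\min}([Y_1,Y_2,Y_3])\ge1$. On this event, all nonzero singular values above lie between $d^{-K}$ and $d^K$, and all ranks are known. Each step is then stable when its spectral decomposition is truncated at the known rank. Polynomially many records therefore give $Q^\top\mu_c$, and $Y_c$ up to a right rotation, to any prescribed inverse-polynomial accuracy.

There are $C^\ell=d^{O(1)}$ words. Each Wick ordering can be evaluated by sampling $G'$. After the normalization in (3), the variances and local Lipschitz constants are at most $K^\ell d^K=d^{O(1)}$. So the server approximates $\widetilde Q$ to error $o(1)$ in polynomial time, with high probability.

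Clipping is the projection onto a convex set containing $Q$. It cannot increase the error, and it keeps the squared error at most $4k$ on the exceptional event. Lemma 5 now gives the claim for $\widehat Q$.

**Reconstruction.** Leave the target $x$, of class $c$, out of the moment estimates. Fix a constant $t>0$ such that $\Sigma_c$ has condition number at most $1/t$ with high probability. The server computes $\tilde z=Q^\top(x-\mu_c)$ from $z$ and outputs $\hat x=\mu_c+t\widehat Q\tilde z$. On this event, averaging over $x$ gives
$$\mathbb E_x\|\Sigma_c^{-1/2}(x-\hat x)\|^2\le d-2t\langle\widehat Q,Q\rangle+t\|\widehat Q\|_F^2=d-t\big(k-\|\widehat Q-Q\|_F^2\big).$$
Clip the computed $\tilde z$ to norm $K\sqrt d$. The estimation errors and exceptional events then contribute $o(d)$. The expected error is at most $d-(t\beta-o(1))k$, and (1) yields $\mathcal L=\Omega(d)$. ∎
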